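# ONE COMPLETED SQUARE: A SHORT CONVERGENCE PROOF FOR SPARSE LOW-RANK FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SpaRFL trains a dense server model through clients that run Adam on sparse+low-rank factors. Its main theorem bounds the average squared gradient of the dense objective under both model and delta aggregation. The original proof follows three error sources separately through the linear and quadratic terms of the smoothness inequality. We give a shorter, self-contained proof. After completing the square in that inequality, tangent coverage acts as a contraction, and one use of convexity handles all errors together. The resulting two-term bound implies the original theorem with its exact constants and no additional assumptions. It also holds on a stepsize range that is at least sixteen times larger and whose threshold cannot be raised.

## 1 INTRODUCTION

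In Federated Learning (FL) (McMahan et al., 2017), a server combines models trained on data that remain with the clients. When the model is too large for any client to train, local optimization must use fewer variables. SpaRFL (Anonymous, 2026) gives each client a sparse matrix and two low-rank factors per layer, and aggregates the results as dense matrices.

The guarantee for this method is Theorem B.10 of that paper. It accounts for errors in the local directions, for the bilinear effect of moving both factors, and for the displacement caused by projecting the server model. Its proof uses three Young inequalities and three splittings of squared norms, and then restricts the stepsize to absorb the resulting gradient term.

This raises a question: *Can the full guarantee be proved without estimating how each error interacts with the gradient?*

It can. Smoothness measures the progress of any step by its distance from the gradient step $-\nabla\Phi/L$. For the error-free part of a SpaRFL round, coverage makes this distance, in root mean square, at most a fixed fraction of the length of the gradient step. The errors then matter only through the norm of their sum.

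**Contributions.** (1) We prove a stationarity bound for both aggregation rules in three inequalities (Theorem 4.5). (2) We deduce Theorem B.10 in full, and show that its three terms containing the smoothness constant can be deleted (Corollary 4.6). (3) We show that the new stepsize threshold and the leading error constant are optimal (Proposition 4.7). No lemma of the source paper is invoked.

## 2 RELATED WORK

**Training with Reduced Client Models.** Convergence with masked or pruned models has been studied by Mohtashami et al. (2022) and, under a coordinate-coverage condition, by Zhou et al. (2023). Shulgin & Richtárik (2023) exhibit an irreducible bias of subnetwork training on quadratics. Liu (2026) uses gradient coverage to analyze shared low-rank projections. These works concern other algorithms. The only earlier proof of the SpaRFL theorem that we know is that of Anonymous (2026), from which we take the model, the error quantities, and the expansion of a round in Lemma 4.4.

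**Inexact and Biased Gradients.** The completed-square form of smoothness is classical; see Friedlander & Schmidt (2012, Eq. (2.3)). Ajalloeian & Stich (2020) prove a closely related non-convex bound when the squared bias is at most a fraction of the squared gradient plus a constant. Demidovich et al. (2023) work instead with separate bounds on alignment and second moment, which is also the pattern of the original SpaRFL proof. The last two works impose their oracle conditions at every point. Here, coverage holds only in unconditional expectation along the trajectory.

**Contractive Compression.** Beznosikov et al. (2023, Theorem 2) show that a suitably aligned compressor becomes contractive after scaling. Our inequality (10) is their computation, applied to the averaged client preconditioner. Combining a contraction with an additive term through a weighted square inequality is standard in error-feedback analysis (Stich et al., 2018).

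In summary, the individual tools are known. Our contribution is to notice that a whole SpaRFL round, compared with a gradient step of size $1/L$, is a contractive compression plus a single error. This removes the term-by-term estimates from the proof.

## 3 SETTING

### 3.1 PROBLEM FORMULATION

The dense objective is $\Phi=\sum_{i=1}^n q_iF_i$, where the fixed weights $q_i\ge0$ sum to one. The server starts from a fixed model $\mathcal W_0$ and runs $T$ rounds. In each round, every client takes $E$ local steps of size $\eta>0$. We write $G_t=\nabla\Phi(\mathcal W_t)$ and use the Euclidean norm on stacked weights.

Local quantities carry indices $(t,i,k)$ for round, client, and step. We omit these when no confusion can arise, and abbreviate the average over round $t$ by

$$\operatorname{avg}_t X\triangleq\frac1E\sum_{i=1}^n q_i\sum_{k=0}^{E-1}X_{t,i,k}.$$

### 3.2 FACTOR-SPACE LOCAL ADAM

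Each projected layer of a client model $Z$ has the form $S^l+A^lB^l$, with the support of $S^l$ fixed during the round. Unprojected blocks are trained directly. Let $\theta$ collect the trainable variables, with frozen components treated as constants, and let $J$ be the Jacobian of $\theta\mapsto Z$. The initial model $Z_{t,i,0}$ is the client's projection of $\mathcal W_t$. The proof does not depend on how that projection is chosen.

A local Adam/AdamW step (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) is

$$\theta\leftarrow\theta-\eta d,\qquad d=H\widehat m+w^{\rm wd},\qquad H=\Lambda\operatorname{diag}\big((\sqrt{\widehat v}+\epsilon)^{-1}\big).\tag{1}$$

Here $\epsilon>0$, the diagonal matrix $\Lambda$ holds the learning-rate multipliers, and $w^{\rm wd}$ is the weight-decay direction. The vectors $\widehat m$ and $\widehat v$ are bias-corrected exponential averages of the stochastic factor gradients $g$ and of their coordinatewise squares. Bias correction makes both convex combinations, whether the moments are reset or carried between rounds. We write $d_A^l,d_B^l$ for the blocks of $d$ that update $A^l,B^l$.

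### 3.3 SERVER AGGREGATION

The server sets

$$\mathcal W_{t+1}=\mathcal W_t+\sum_iq_i(Z_{t,i,E}-Z_{t,i,0})+\lambda b_t,\qquad b_t\triangleq\sum_iq_iZ_{t,i,0}-\mathcal W_t.\tag{2}$$

The parameter $\lambda$, called $\lambda_{\rm agg}$ in the source, equals $0$ for delta aggregation and $1$ for model aggregation.

## 4 CONVERGENCE ANALYSIS

### 4.1 ASSUMPTIONS AND ERROR QUANTITIES

The following conditions are contained in Assumptions B.3, B.5, and B.6 of the source, respectively.

**Assumption 4.1 (Smoothness and lower bound).** Each $F_i$ has an $L$-Lipschitz gradient, with $L>0$, and $\Delta\triangleq\Phi(\mathcal W_0)-\inf\Phi$ is finite.

**Assumption 4.2 (Bounded dynamics).** There are constants such that, along the iterates, $0\prec\lambda_-I\preceq\Lambda\preceq\lambda_+I$, $\|J\|_{\rm op}\le\bar J$, and $\|w^{\rm wd}\|\le W_{\rm wd}$. Every gradient entering the moments satisfies $\|g\|\le G_\theta$.

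**Assumption 4.3 (Collective tangent coverage).** For some $\kappa>0$ and all $t$,

$$\mathbb E\operatorname{avg}_t\|J^*G_t\|^2\ge\kappa\,\mathbb E\|G_t\|^2.$$

We keep the constants of the source:

$$\underline h\triangleq\frac{\lambda_-}{G_\theta+\epsilon},\qquad\overline h\triangleq\frac{\lambda_+}{\epsilon},\qquad\mu\triangleq\underline h\kappa,\qquad\Gamma\triangleq\overline h\bar J^2,\qquad R\triangleq\sup\sum_l\|d_A^l\|_F\|d_B^l\|_F.$$

The supremum is over all local steps and trajectories. It is finite because $\|d\|\le\overline hG_\theta+W_{\rm wd}$.

The averaged preconditioner and the direction error are

$$\mathcal M_t\triangleq\operatorname{avg}_t(JHJ^*),\qquad e_t\triangleq\operatorname{avg}_t(Jd)-\mathcal M_tG_t.\tag{3}$$

This $e_t$ is the one in Equation (33) of the source. Since the factor gradient is $J^*\nabla F_i(Z)$, the definition given there reads

$$\operatorname{avg}_t\Big[JHJ^*\big(\nabla F_i(Z)-G_t\big)+JH\big(\widehat m-J^*\nabla F_i(Z)+H^{-1}w^{\rm wd}\big)\Big],$$

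and the two terms containing $\nabla F_i(Z)$ cancel.

For random sequences $X=(X_t)_{t<T}$ and $Y=(Y_t)_{t<T}$, we use the inner product and norm

$$\langle X,Y\rangle_T\triangleq\frac1T\sum_{t=0}^{T-1}\mathbb E\langle X_t,Y_t\rangle,\qquad\|X\|_T^2\triangleq\langle X,X\rangle_T.$$

The quantity to be bounded is $\|G\|_T^2$. The error levels of the source are $\bar\varepsilon_T=\|e\|_T$ and $\bar\rho_T=\|b\|_T$. We combine them with $R$ into

$$\mathcal E\triangleq\bar\varepsilon_T+\eta R+\frac{\lambda\bar\rho_T}{\eta E}.\tag{4}$$

Terms multiplied by $\lambda$ are absent when $\lambda=0$. We assume $\mathcal E<\infty$, since otherwise the stationarity bounds below are trivial.

**Lemma 4.4 (One round as a preconditioned step).** *Under Assumptions 4.1–4.3, there is a sequence $z$ such that*

$$\mathcal W_{t+1}=\mathcal W_t-\eta E(\mathcal M_tG_t+z_t),\qquad\|z\|_T\le\mathcal E.\tag{5}$$

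*Moreover, $\|G\|_T<\infty$, and*

$$0\preceq\mathcal M_t\preceq\Gamma I,\qquad\langle G,\mathcal MG\rangle_T\ge\mu\|G\|_T^2.\tag{6}$$

*Proof.* The identity

$$(A-\eta d_A)(B-\eta d_B)-AB=-\eta(d_AB+Ad_B)+\eta^2d_Ad_B$$

shows that a local step changes $Z$ by $-\eta Jd+\eta^2N$. Here $N$ has blocks $d_A^ld_B^l$ on the projected layers and is zero elsewhere, so $\|N\|\le R$. Summing these changes in (2) and using (3) gives the recursion in (5) with

$$z_t=e_t-\eta\operatorname{avg}_tN-\frac{\lambda b_t}{\eta E}.$$

The triangle inequality gives $\|z\|_T\le\mathcal E$.

The coordinates of $\widehat v$ lie in $[0,G_\theta^2]$, so $\underline hI\preceq H\preceq\overline hI$. Hence $\underline hJJ^*\preceq JHJ^*\preceq\Gamma I$. Averaging and applying Assumption 4.3 proves (6).

Finally, $\nabla\Phi$ is $L$-Lipschitz, so $\|G_{t+1}\|\le\|G_t\|+L\eta E(\Gamma\|G_t\|+\|z_t\|)$. By induction, each $G_t$ is square integrable. ∎

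### 4.2 UNIFIED STATIONARITY THEOREM

**Theorem 4.5 (Two-term bound for both aggregation rules).** *Let Assumptions 4.1–4.3 hold, let $\lambda\in\{0,1\}$, and suppose $\eta E<2/(L\Gamma)$. With $\mu_\eta\triangleq\mu(1-L\Gamma\eta E/2)$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\mathcal W_t)\|^2\le\frac{2\Delta}{\eta ET\mu_\eta}+\frac{\mathcal E^2}{\mu_\eta^2}.\tag{7}$$

*Proof.* Put $\alpha=L\eta E$ and $p=\alpha\mu_\eta>0$. We may assume $\|G\|_T>0$.

*Complete the square.* The standard quadratic bound for a function with $L$-Lipschitz gradient gives, for every step $s$,

$$\Phi(\mathcal W_t+s)-\Phi(\mathcal W_t)\le\langle G_t,s\rangle+\frac L2\|s\|^2=\frac{\|G_t+Ls\|^2-\|G_t\|^2}{2L}.\tag{8}$$

Insert the step (5), sum over $t$, use $\Phi(\mathcal W_T)\ge\inf\Phi$, and take expectations:

$$\|G\|_T^2\le\frac{2L\Delta}{T}+\|(G-\alpha\mathcal MG)-\alpha z\|_T^2.\tag{9}$$

*Contract.* By (6), $\mathcal M_t^2\preceq\Gamma\mathcal M_t$. Since $\alpha\Gamma<2$,

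$$\|G-\alpha\mathcal MG\|_T^2\le\|G\|_T^2-\alpha(2-\alpha\Gamma)\langle G,\mathcal MG\rangle_T\le(1-2p)\|G\|_T^2.\tag{10}$$

In particular, $p\le1/2$.

*Use convexity.* The squared norm is convex, so $\|x+y\|_T^2\le\|x\|_T^2/(1-p)+\|y\|_T^2/p$. Apply this to the last term of (9). By (10) and $1-2p\le(1-p)^2$,

$$\|G\|_T^2\le\frac{2L\Delta}{T}+(1-p)\|G\|_T^2+\frac{\alpha^2\mathcal E^2}{p}.\tag{11}$$

Subtracting $(1-p)\|G\|_T^2$ and dividing by $p=L\eta E\mu_\eta$ gives (7). ∎

**Corollary 4.6 (Theorem B.10 of Anonymous, 2026).** *Let Assumptions 4.1–4.3 hold, let $\lambda\in\{0,1\}$, and suppose*

$$\eta E\le\frac{\mu}{8L(1+\lambda)\Gamma^2}.\tag{12}$$

*Then*

$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\mathcal W_t)\|^2\le{}&\frac{4\Delta}{\eta ET\mu}+\Big(\frac4{\mu^2}+\frac{8L(1+\lambda)\eta E}{\mu}\Big)\bar\varepsilon_T^2+\frac{8\eta^2R^2}{\mu^2}\\&+\frac{4L(1+\lambda)\eta^3ER^2}{\mu}+\lambda\Big(\frac{8\bar\rho_T^2}{\eta^2E^2\mu^2}+\frac{4L\bar\rho_T^2}{\eta E\mu}\Big).\end{aligned}\tag{13}$$

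*The bound remains true when the three terms containing $L$ are deleted.*

*Proof.* We may assume $\|G\|_T>0$, in which case (6) gives $\mu\le\Gamma$. Thus (12) implies $L\Gamma\eta E\le1/2$, and so $\mu_\eta\ge3\mu/4$. Theorem 4.5 yields

$$\|G\|_T^2\le\frac{4\Delta}{\eta ET\mu}+\frac{2\mathcal E^2}{\mu^2}.$$

By Cauchy–Schwarz with $\frac12+\frac14+\frac14=1$, we have $\mathcal E^2\le2\bar\varepsilon_T^2+4\eta^2R^2+4\lambda\bar\rho_T^2/(\eta E)^2$. This gives (13) without its three nonnegative terms containing $L$. ∎

**Dense-limit check.** The form of $H$ entered only through $\underline hI\preceq H\preceq\overline hI$. The proof therefore covers local SGD, with $H=I$ and $\underline h=\overline h=1$. For dense gradient descent, $E=\mu=\Gamma=1$ and $\mathcal E=0$. The right side of (7) becomes $2\Delta/[\eta T(1-L\eta/2)]$, which is twice the textbook bound on the whole classical range $\eta<2/L$.

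**Interpretation.** The original proof estimates the two terms $\langle G_t,s\rangle$ and $\frac L2\|s\|^2$ separately. Each of the three errors then needs two estimates and appears twice in (13). Keeping the square in (8) intact replaces those six estimates by the triangle inequality for $z$ and the convexity step (11). The stepsize condition now serves only to make $2-\alpha\Gamma$ positive. The argument uses no conditional expectations, so $\mathcal M_t$, $G_t$, and $z_t$ may be arbitrarily dependent.

### 4.3 SHARPNESS

The proof of the main theorem is complete. The following examples show how much room remains in (7).

**Proposition 4.7 (Stepsize threshold and error floor).** *There are instances of (1)–(2) satisfying Assumptions 4.1–4.3 with the following properties.*

*(a) For any prescribed value $L\Gamma\eta E>2$, one has $\mathcal E=0$ while $\|G_t\|$ is a positive constant.*

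*(b) For every $\eta$ and $T$, one has $\|G\|_T^2=\mathcal E^2/\mu^2>0$.*

*Proof.* Take one client and one directly trained scalar weight, with $Z_{t,1,0}=\mathcal W_t$ and $\Phi(\mathcal W)=\frac12(\mathcal W-2)^2$. Use exact gradients, reset moments, and $E=\Lambda=\epsilon=1$. Then $L=\kappa=\Gamma=1$, $R=\bar\rho_T=0$, $e_t=w_t^{\rm wd}$, and

$$G_{t+1}=G_t-\eta\Big(\frac{G_t}{1+|G_t|}+w_t^{\rm wd}\Big).$$

For (a), take $\eta>2$, no weight decay, and $G_0=\eta/2-1$. Then $G_{t+1}=-G_t$ for all $t$, and Assumption 4.2 holds with $G_\theta=G_0$.

For (b), take $w_t^{\rm wd}=\mathcal W_t/2$ and $\mathcal W_0=1$. This is a fixed point with $G_t=-1$. With $G_\theta=1$, we have $\mu=\mathcal E=1/2$. ∎

Part (a) shows that the threshold $2/(L\Gamma)$ cannot be raised. In part (b), the ratio of the two sides of (7) tends to one as $T\to\infty$ and then $\eta\to0$.

**Limitations and Future Work.** Like the original theorem, our result assumes full participation, a constant stepsize, and tangent coverage, and it guarantees only a neighborhood of stationarity. The source also estimates $\bar\varepsilon_T$ and $\bar\rho_T$ in terms of projection residuals, heterogeneity, and moment tracking. Those estimates are separate from Theorem B.10, and we neither use nor reprove them. They can be substituted into (4) unchanged. We do not address when a given projection maintains coverage during training.

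## 5 CONCLUSION

The SpaRFL stationarity theorem follows from a completed square, a contraction, and convexity of the squared norm. This argument treats all errors and both aggregation rules at once. It also removes three terms from the original bound and extends the admissible stepsizes to $\eta E<2/(L\Gamma)$.
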